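\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\g}{\,|\,}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\gV}{\widehat g_{\mathrm{VarGrad}}}
\newcommand{\gR}{\widehat g_{\mathrm{Reinforce}}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Two Tangent Lines: A Short Proof of the\\ Control Variate Bound for VarGrad}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main result of Richter et al.\ (2020), which bounds the distance between the control variate coefficient of the VarGrad estimator and the optimal coefficient. The proof multiplies two instances of $e^u\ge 1+u$, takes an expectation, and applies the Cauchy--Schwarz inequality. It needs no Hellinger distance, Taylor remainder, auxiliary function or case distinction. Under the original assumptions it yields a stronger bound, in which the factor $4C$ becomes $4+\log C$, where $C$ bounds the ratio of the variational density to the posterior. We also include a self-contained proof of the accompanying variance comparison with the score function method. Finally, we show that the high-dimensional corollary in the original paper needs a further assumption, and we supply one.
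\end{abstract}

\section{Introduction}

Variational inference fits a distribution $q_\phi(z)$ to a posterior $p(z\g x)$ by following noisy gradients of the Kullback--Leibler (KL) divergence. The noise of the score function gradient \citep{williams} can be reduced with a control variate, but the best coefficient for this control variate is hard to estimate. The leave-one-out estimator of \citet{salimans} and \citet{kool} uses a sample average in its place.

\citet{richter} named this estimator \emph{VarGrad} and bounded the error of that substitution in terms of the KL divergence. We regard this bound, their Proposition~2, as the main theorem of their paper. Its difficulty lies in bounding the second moment of the log-ratio $L=\log(q_\phi(z)/p(z\g x))$ by a multiple of the first. The original proof passes from the second moment to an exponential moment, then to the Hellinger distance, and then to the KL divergence. It quotes the last two steps from the literature.

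In this paper, we replace the whole chain by the observation that
\[
e^{-L}=e^{-\lambda L}\,e^{-(1-\lambda)L}\ \ge\ (1-\lambda L)\bigl(1-(1-\lambda)L\bigr)=1-L+\lambda(1-\lambda)L^2
\qquad\text{if }\lambda L\le1 .
\]
The left side has mean at most one under $q_\phi$, so $\lambda(1-\lambda)\E[L^2]\le\E[L]$. The Cauchy--Schwarz inequality then gives the theorem.

Section~\ref{sec:loss} states the moment bound and Section~\ref{sec:results} its consequences for VarGrad. Section~\ref{sec:related} compares the argument with the other known routes, and Section~\ref{sec:examples} gives two examples. The complete proof of the main theorem is in Appendices~\ref{app:lemma} and~\ref{app:main}.

\section{Background}

In this section, we fix notation and recall the two estimators.

Let $p(x,z)$ be a model with evidence $0<p(x)<\infty$. Densities in $z$ refer to a common measure, so $z$ may be discrete or continuous. We fix $\phi$ and a coordinate $i$, and take all moments under $q_\phi$. We write
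\[
L=\log\frac{q_\phi(z)}{p(z\g x)},\qquad
f=\log\frac{q_\phi(z)}{p(x,z)}=L-\log p(x),\qquad
B=\partial_{\phi_i}\log q_\phi(z).
\]
The KL divergence, the negative evidence lower bound (ELBO) and the variance of the log-ratio are
\[
K=\E[L],\qquad m=\E[f]=K-\log p(x),\qquad V=\Var(L)=\Var(f).
\]
As in \citet{richter}, the score satisfies $\E[B]=0$ and has variance $\sigma^2\in(0,\infty)$. Its kurtosis is $\kappa=\E[B^4]/\sigma^4$.

Take $S\ge2$ independent samples from $q_\phi$. Let $f_s$ and $B_s$ be the values of $f$ and $B$ at sample $s$, and let $\bar f=\frac1S\sum_s f_s$. The $i$th components of the two gradient estimators are
\begin{equation}\label{eq:estimators}
\gR=\frac1S\sum_{s=1}^S f_sB_s,\qquad
\gV=\frac1{S-1}\sum_{s=1}^S(f_s-\bar f)B_s .
\end{equation}
Thus VarGrad uses the control variate coefficient $a^{\mathrm{VarGrad}}=\bar f$, whose mean is $m$. The optimal coefficient minimises $\Var((f-a)B)=\Var(fB)-2a\,\E[fB^2]+a^2\sigma^2$ over constants $a$, and is therefore
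\begin{equation}\label{eq:delta}
a^*=\frac{\E[fB^2]}{\sigma^2}=m+\delta,\qquad\text{where}\quad \delta=\frac{\Cov(f,B^2)}{\sigma^2}.
\end{equation}
The term $\delta$ is the \emph{control variate correction}, written $\delta_i^{\mathrm{CV}}$ by \citet{richter}.

\section{The Log-Variance Loss and its Connection to the KL Divergence}
\label{sec:loss}

\citet{richter} derive VarGrad from the \emph{log-variance loss}, which is half the variance of $L$ under a reference distribution. With reference $q_\phi$, this loss equals $V/2$. In this section, we bound it under the tail assumption
\begin{equation}\label{eq:tail}
q_\phi(z)\le C\,p(z\g x)\qquad\text{for all }z.
\end{equation}
Integrating both sides shows that $C\ge1$.

\begin{lemma}\label{lem:moment}
If \eqref{eq:tail} holds, then $L$ is square integrable and
\[
\E[L^2]\le(4+\log C)\,K .
\]
In particular, $K\ge0$ and $V\le K(4+\log C-K)$.
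\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

\section{Analytical Results}
\label{sec:results}

Section~\ref{sec:cv} contains the main bound on $\delta$. Section~\ref{sec:variance} shows how $\delta$ governs the comparison between the two estimators.

\subsection{The Control Variate Correction}
\label{sec:cv}

\begin{proposition}[Main bound]\label{prop:main}
Assume \eqref{eq:tail} and $\kappa<\infty$. Then
\begin{equation}\label{eq:main}
\delta^2\ \le\ (\kappa-1)\,K\,(4+\log C-K)\ \le\ 4C\kappa K .
\end{equation}
Consequently, whenever the quotients are defined (that is, $K\ne0$ and $m\ne0$),
\begin{equation}\label{eq:original}
\left|\frac{\delta}{\E[a^{\mathrm{VarGrad}}]}\right|
\le\frac{2\sqrt{C\kappa}}{\left|\sqrt K-\dfrac{\log p(x)}{\sqrt K}\right|}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Inequality \eqref{eq:original} is Proposition~2 of \citet{richter}, with the same constant. Their assumptions are $\kappa<\infty$ and $\sup_z q_\phi(z)/p(z\g x)<C$, and the latter implies \eqref{eq:tail}.

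\begin{remark}
Since $L\le\log C$, we always have $C\ge e^K$. For fixed $p(x)$, the right side of \eqref{eq:original} therefore diverges as $K\to\infty$. The first bound in \eqref{eq:main} can remain informative in this regime. If $\log p(x)\le0$, as for discrete data, then $m\ge K$, and for $K>0$ we obtain
\[
\left|\frac{\delta}{m}\right|\le\sqrt{\frac{(\kappa-1)(4+\log C-K)}{K}} .
\]
This tends to zero if $K\to\infty$, $\kappa$ stays bounded and $(\log C)/K\to1$.
\end{remark}

\subsection{Comparison of the Variances}
\label{sec:variance}

We next recover Proposition~3 of \citet{richter}, with an explicit number of samples. The two moment conditions below are implicit in their proof. The first follows from \eqref{eq:tail} by Lemma~\ref{lem:moment}. If the second fails, then Reinforce has infinite variance and there is nothing to compare.

\begin{proposition}\label{prop:variance}
Assume $\E[f^2]<\infty$ and $\E[f^2B^2]<\infty$, and let $g=\E[fB]$. For every $S\ge2$,
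\begin{equation}\label{eq:gap}
\frac{S}{\sigma^2}\Bigl(\Var(\gR)-\Var(\gV)\Bigr)
=m(m+2\delta)-\frac{V+g^2/\sigma^2}{S-1}
\ \ge\ m(m+2\delta)-\frac{2V}{S-1}.
\end{equation}
In particular, if $m\neq0$ and $-\delta/m<1/2$, then $\Var(\gV)\le\Var(\gR)$ as soon as
\[
S\ge1+\frac{2V}{m(m+2\delta)} .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:variance}.
\end{proof}

Corollary~1 of \citet{richter} asserts the same inequality for all large $S$ and all large latent dimensions $D$. Besides the tail and kurtosis conditions, it assumes only that $K$ increases strictly with $D$. Section~\ref{sec:examples} shows that this is not sufficient. The following condition is.

\begin{corollary}\label{cor:all}
In the setting of Proposition~\ref{prop:variance}, suppose that $\kappa<\infty$ and $m^2\ge4\kappa V$. Then $\Var(\gV)\le\Var(\gR)$ for every $S\ge2$.

In particular, consider a sequence of such models indexed by $D$, with $\log p(x)\le0$, bounded $\kappa$ and $V/K^2\to0$. Then the inequality holds for all sufficiently large $D$ and every $S\ge2$.
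\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

For example, let $q_\phi$ and the posterior be $D$-fold products of two fixed, distinct distributions that satisfy \eqref{eq:tail}. Then $K$ and $V$ are both proportional to $D$, so $V/K^2\to0$.

\section{Related Work}
\label{sec:related}

The decomposition \eqref{eq:delta}, the bound \eqref{eq:original} and the use of Cauchy--Schwarz to separate the score from the log-ratio are due to \citet{richter}. Their proof continues with
\[
\E[L^2]\ \le\ 2\,\E\bigl[e^{|L|}-1-|L|\bigr]\ \le\ 4Ch^2\ \le\ 4CK,
\]
where $h$ is the Hellinger distance between $q_\phi$ and the posterior. The three steps rest on the exponential series, on \citet[Lemma~8.3]{ghosal} and on \citet[Lemma~A.3.5]{reiss}.

Bounds on $\E[L^2]$ by a multiple of $K$ are classical, and so is the device of integrating a pointwise lower bound on $e^{-L}-1+L$. Write $c=\log C$. \citet[Lemma~1]{barron} use the second-order Taylor remainder of the exponential. Under \eqref{eq:tail}, that argument gives the multiple $2C$. This is enough for \eqref{eq:original}, but it is exponential in $c$. \citet[Lemma~4]{yang} obtain logarithmic dependence on $C$, with the multiple $c^2/(e^{-c}-1+c)\le2+c$. The standard route to that constant first proves that $(e^u-1-u)/u^2$ is monotone on the real line. More recently, \citet[Theorem~2]{kaji} treats the events $\{L\le\log4\}$ and $\{L>\log4\}$ separately. His estimates, combined with $h^2\le K$, give the multiple $8+3c$. In learning theory, such bounds appear as the passage from the central condition to the Bernstein condition \citep{vanerven}.

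Lemma~\ref{lem:moment} is therefore not a new inequality, and its additive constant is not the best known. Our contribution is its proof. It reaches the logarithmic dependence, with the correct leading coefficient, from $e^u\ge1+u$ alone, which is the fact one already needs to show $K\ge0$. The quadratic term comes from multiplying two linear factors, so no remainder has to be estimated and no quotient has to be analysed. With equal factors, the product is the familiar inequality $e^u\ge(1+u/2)^2$ for $u\ge-2$. Unequal factors extend it to the whole range of $L$. We are not aware of an earlier use of this splitting for the present purpose.

We claim no novelty for the method behind Proposition~\ref{prop:variance}, which is the orthogonal decomposition of \citet{hoeffding}. It has been applied to leave-one-out gradients by \citet{zhou} and \citet{kaya}. The resulting cost of estimating the baseline, which is the last term of \eqref{eq:varV} below, also appears in \citet[Eq.~38]{kim}.

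\section{Examples}
\label{sec:examples}

We examine the limits of the results on two finite models. In both, $q_\phi$ gives a variable $z_1\in\{-1,0,1\}$ probabilities proportional to $(e^{-\phi},2,e^{\phi})$, and we evaluate at $\phi=0$. The probabilities are then $(\frac14,\frac12,\frac14)$, and
\[
B=z_1,\qquad\sigma^2=\tfrac12,\qquad\kappa=2,\qquad\delta=\E[L\g z_1\ne0]-K .
\]
Any posterior and any evidence $p(x)\in(0,1]$ can be realised, by using that posterior as the prior and taking a binary observation independent of $z$.

\paragraph{Sharpness of the main bound.}
Let $z=z_1$ and $C=e^c$ with $c>0$, and let the posterior put mass $1/(4C)$ on each of $\pm1$. Then $L=c$ when $z_1\ne0$ and $L=-b$ when $z_1=0$, where $b=\log(2-e^{-c})\in(0,\log2)$. Hence \eqref{eq:tail} holds, $K=(c-b)/2$ and $\delta=(c+b)/2$. As $c\to\infty$, both $\delta^2$ and $(\kappa-1)K(4+c-K)$ are asymptotic to $c^2/4$. The first inequality in \eqref{eq:main} thus cannot be improved by a constant factor.

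\paragraph{A growing KL divergence does not guarantee lower variance.}
Add variables $z_2,\dots,z_D$, which under $q_\phi$ are fair bits independent of each other and of $z_1$. Under the posterior, let $z_1$ have probabilities $(\frac14,\frac12,\frac14)$, and let the bits be independent given $z_1$. They are fair if $z_1\ne0$. If $z_1=0$, then $z_j=1$ with probability $(1+\varepsilon_j)/2$, where $0<\varepsilon_j<1$. We find
\[
K=-\frac14\sum_{j=2}^D\log(1-\varepsilon_j^2),\qquad
\sup_z\frac{q_\phi(z)}{p(z\g x)}=\prod_{j=2}^D\frac1{1-\varepsilon_j},
\]
so the ratio is bounded and $K$ increases strictly with $D$. Since $L=0$ when $z_1\ne0$, we have $\delta=-K$ and
\[
m(m+2\delta)=(\log p(x))^2-K^2 .
\]
By the identity in \eqref{eq:gap}, VarGrad has strictly larger variance than Reinforce for \emph{every} $S\ge2$ whenever $K>|\log p(x)|$.

For $\varepsilon_j=1/2$ and any fixed $p(x)$, we have $K\to\infty$, so this happens for all large $D$. For $\varepsilon_j=2^{-j}$ and $|\log p(x)|<\frac14\log\frac{16}{15}$, it happens for all $D\ge2$, and the density ratio stays below $2$. Corollary~1 of \citet{richter} therefore fails as stated, whether or not $C$ may depend on $D$.

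\section{Conclusions}

We have proved the control variate bound for VarGrad from two tangent lines to the exponential and one application of Cauchy--Schwarz. The same argument reduces the dependence on the density ratio to a logarithm and gives a bound that is asymptotically attained. The variance comparison with Reinforce holds with an explicit sample size, while its high-dimensional form requires more than growth of the KL divergence.

\appendix
\begin{center}
{\Large Supplementary Material}
\end{center}

\section{Proofs of the Results}

\subsection{Proof of Lemma~\ref{lem:moment}}
\label{app:lemma}

\begin{proof}
Put $c=\log C\ge0$ and $\lambda=1/(2+c)$. On $\{q_\phi>0\}$ we have $L\le c$, and so $1-\lambda L>0$. Applying $e^u\ge1+u$ twice gives
\begin{equation}\label{eq:tangents}
e^{-L}\ \ge\ (1-\lambda L)\,e^{-(1-\lambda)L}\ \ge\ (1-\lambda L)\bigl(1-(1-\lambda)L\bigr)=1-L+\lambda(1-\lambda)L^2 .
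\end{equation}
The left side has mean $\int_{\{q_\phi>0\}}p(z\g x)\,\mathrm dz\le1$. Since $L\le c$, \eqref{eq:tangents} shows that $L^2$ is integrable. Taking expectations yields
\[
\E[L^2]\ \le\ \frac{K}{\lambda(1-\lambda)}=\Bigl(3+c+\frac1{1+c}\Bigr)K .
\]
Hence $K\ge0$ and $\E[L^2]\le(4+c)K$. Subtracting $K^2$ gives the bound on $V$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}
\label{app:main}

\begin{proof}
We have $\delta=\Cov(f,B^2/\sigma^2)$ and $\Var(B^2/\sigma^2)=\kappa-1$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\delta^2\le(\kappa-1)\,V .
\end{equation}
Now \eqref{eq:main} follows from Lemma~\ref{lem:moment} and $4+\log C\le3+C\le4C$. To obtain \eqref{eq:original}, take square roots and divide by $|\E[a^{\mathrm{VarGrad}}]|=|K-\log p(x)|$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:variance}}
\label{app:variance}

\begin{proof}
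Let $A=f-m$, so that $\E[A]=\E[B]=0$, $\E[AB]=g$ and $\E[AB^2]=\sigma^2\delta$. Since $fB=AB+mB$,
\begin{equation}\label{eq:varR}
\Var(\gR)=\frac{\Var(AB)+\sigma^2m(m+2\delta)}{S}.
\end{equation}
VarGrad is unchanged when $f$ is replaced by $A$ in \eqref{eq:estimators}. Therefore
\[
\gV=\frac1S\sum_sA_sB_s-\frac1{S(S-1)}\sum_{s<t}H_{st},\qquad H_{st}=A_sB_t+A_tB_s .
\]
Averaging $H_{st}$ over either of its two samples gives zero, and every other summand omits at least one of these two samples. The terms $A_sB_s$ are independent of each other. All summands are thus pairwise uncorrelated. As $\E[H_{st}^2]=2(\sigma^2V+g^2)$, we get
\begin{equation}\label{eq:varV}
\Var(\gV)=\frac{\Var(AB)}{S}+\frac{\sigma^2V+g^2}{S(S-1)} .
\end{equation}
Subtracting \eqref{eq:varV} from \eqref{eq:varR} proves the identity in \eqref{eq:gap}. The inequality follows from the Cauchy--Schwarz bound $g^2\le\sigma^2V$. Finally, $-\delta/m<1/2$ implies $m(m+2\delta)=m^2(1+2\delta/m)>0$, so the right side of \eqref{eq:gap} is nonnegative for the stated values of $S$.
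\end{proof}

\subsection{Proof of Corollary~\ref{cor:all}}
\label{app:cor}

\begin{proof}
Inequality \eqref{eq:cs} does not use the tail assumption. Together with $(m+2\delta)^2\ge0$, it gives
\[
m(m+2\delta)\ \ge\ \tfrac12m^2-2\delta^2\ \ge\ 2\kappa V-2(\kappa-1)V=2V .
\]
The right side of \eqref{eq:gap} is then nonnegative for every $S\ge2$. For the second claim, $\log p(x)\le0$ implies $m^2\ge K^2$, and $K^2\ge4\kappa V$ for all large $D$.
\end{proof}

\end{document}
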